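\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{How Wide Must a Neural Network Be for Stochastic Gradient Langevin Dynamics to Be Private?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) need not inherit the differential privacy of its target posterior. Heller and Fetaya proved this for linear regression with labels far outside the range of the prior, and gave experimental evidence for neural networks. We determine when it happens for two-layer classifiers with a Gaussian prior, bounded inputs and the unclipped cross-entropy loss, in the worst case over smooth bounded activations. With $n$ training records, and up to logarithmic factors, a posterior sample becomes private at width $n$, whereas SGLD becomes private at every step only at width $n^2$. At the widths in between, the posterior can be as private as desired on all datasets while a single SGLD iterate reveals a training label with probability tending to one.
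\end{abstract}

\section{Introduction}
A trained neural network can disclose the records it was trained on. Differential Privacy (DP) \cite{DMNS} prevents this by limiting the influence of any one record on the distribution of the released model. The usual way to obtain it is to clip gradients, add noise, and stop when a privacy budget is spent \cite{Abadi}. Bayesian learning suggests another route. A draw from the posterior is already random, and under suitable conditions it is private as it stands \cite{WFS,Foulds,Dimitrakakis}. In practice the draw is approximated by a Markov chain such as Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT}.

Heller and Fetaya \cite{HF} asked whether SGLD can provide DP for deep learning. They observed that the available guarantees covered only the first steps and the converged chain. They then showed that the privacy loss can be arbitrarily large in the \emph{interim region} between the two. Their example is a one-dimensional regression with unbounded gradients, whose labels lie more than $n$ prior standard deviations from zero. For classification networks their evidence is empirical.

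This leaves two questions. Is the posterior of a neural classifier private, although its log-likelihood is neither concave nor bounded by a constant? If it is, can SGLD still leak, with bounded gradients, binary labels and an initialization drawn from the prior? We answer both for networks with one hidden layer. The answers depend on the width $m$.

\textbf{Contributions:}
\begin{itemize}
\item One posterior sample is private on every dataset once $m\ge Cn\log^2n$. The privacy parameter does not depend on $n$, $m$ or the input dimension. This width is optimal up to logarithmic factors.
\item The corresponding width for SGLD is $n^2$. Above it every iterate is private. Below it, by a polylogarithmic factor, one iterate can reveal a label almost with certainty.
\end{itemize}
So for a neural classifier, replacing the posterior by SGLD squares the width that privacy requires.

\section{Related Work}
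Posterior sampling is known to be private when the log-likelihood has bounded sensitivity \cite{WFS,Foulds}, when the prior concentrates on parameters of low sensitivity \cite{Dimitrakakis}, or when the posterior is strongly log-concave and the loss is Lipschitz \cite{Minami,GLL}. In our model, sensitivity bounds give a privacy parameter of order $\sqrt m$, and the Hessian bound that gives log-concavity needs $m\gtrsim n^2$. A quadratic size requirement also appears in recent sampling guarantees for Bayesian networks \cite{MB,TJB}. The log-Sobolev inequalities of \cite{CNZ,Wang} apply beyond the convex regime, but here their constants grow exponentially with $n^2/m$.

For convex losses, privacy amplification by iteration \cite{FMTT} and related methods give bounds that do not grow with the number of steps \cite{CYS,YS,AT}. Our positive result for SGLD is a direct application of these ideas, and we include it to locate the threshold. Reference \cite{BJRD} gives time-uniform bounds without convexity. They depend on the gradient of the whole non-convex term, which here is of order $n$. The bounds for neural networks in \cite{Ye,GHW} grow with the training time.

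On the negative side, the closest work is \cite{HF}. Reference \cite{Annamalai} designs a loss function that writes the history of DP-SGD into its last iterate. Poisoned data \cite{Truth} and planted weights that trap information \cite{FT} are also known to increase leakage. Our construction shares with these works the idea of storing evidence in the weights. However, it uses the standard loss and initialization, and its posterior is provably private.

Our analysis of the posterior reduces to a weighted distribution on signs. Covariance bounds for related Ising models appear in \cite{MS,PS,GSZ}. We use the classical device of duplicate variables \cite{Lebowitz}, and an argument with translates of a convex body that we adapt from the study of lattice smoothing \cite{CDLP}.

\section{Background}
\subsection{Differential Privacy}
Two datasets of size $n$ are \emph{neighbours} if they differ in one record.

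\begin{definition}[\cite{DMNS,Mironov}]
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $P(\mathcal A(D)\in S)\le e^\epsilon P(\mathcal A(D')\in S)+\delta$ for all neighbours $D,D'$ and all events $S$. For $\nu>1$, it is $(\nu,\epsilon)$-RDP if $\mathrm D_\nu(\mathcal A(D)\|\mathcal A(D'))\le\epsilon$ for all neighbours, where $\mathrm D_\nu(P\|Q)=\frac1{\nu-1}\log\E_Q(dP/dQ)^\nu$.
\end{definition}

\begin{proposition}[\cite{Mironov}]\label{p:rdp}
A $(\nu,\epsilon)$-RDP mechanism is $(\epsilon+\frac{\log(1/\delta)}{\nu-1},\delta)$-DP for every $\delta\in(0,1)$.
\end{proposition}

We say that a sequence of mechanisms \emph{reveals a label} if there are pairs of datasets, differing in one label only, on which the total variation distance between the outputs tends to $1$. Such a sequence eventually violates $(\epsilon,\delta)$-DP for every fixed $\epsilon$ and $\delta<1$.

\subsection{Stochastic Gradient Langevin Dynamics}
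As in \cite{HF}, we study cyclic SGLD. The record indices are split once, independently of the data, into $n/b$ batches of size $b$. These are visited in a fixed cyclic order. Let $\ell_i(w)$ be the negative log-likelihood of record $i$, and $\mathcal B_k$ the batch at step $k$. With a standard Gaussian prior, the update is
\begin{equation}\label{e:sgld}
\begin{split}
w^{k+1}&=w^k-\tfrac\eta2\nabla L_k(w^k)+\sqrt\eta\,\xi_k,\\
L_k(w)&=\tfrac12|w|^2+\tfrac nb\textstyle\sum_{i\in\mathcal B_k}\ell_i(w),
\end{split}
\end{equation}
where $w^0,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Gradients are not clipped, and one iterate is released. The continuous-time limit is the Langevin diffusion
\begin{equation}\label{e:ld}
dw=-\tfrac12\nabla L(w)\,dt+dB,\quad L=\tfrac12|w|^2+\textstyle\sum_i\ell_i .
\end{equation}
Its stationary law is the posterior $\pi_D\propto e^{-L}$.

\subsection{Standard Tools}
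\begin{proposition}[\cite{Prekopa,BGL}]\label{p:pl}
If $F,G,H\ge0$ are measurable and $H(\frac{x+y}2)^2\ge F(x)G(y)$ for all $x,y$, then $(\int H)^2\ge\int F\int G$. Marginals of log-concave functions are log-concave. If the density of $X$ is $e^{-|x|^2/(2v)}$ times a log-concave function, then $\E e^{u\cdot(X-\E X)}\le e^{v|u|^2/2}$ for all $u$.
\end{proposition}

\begin{proposition}[Girsanov and Pinsker; see \cite{Lehec}]\label{p:gir}
Let $B$ be a Brownian motion, $X$ a variable known at time $0$, and $e$ a progressively measurable process. The total variation distance between the laws of $(X,B)$ and $(X,B+\int_0^\cdot e\,dt)$ is at most $\frac12(\E\int|e|^2dt)^{1/2}$.
\end{proposition}

\section{Theoretical Results}
A record is a pair $(x,y)$ with $x\in\R^d$, $|x|\le1$ and $y\in\{\pm1\}$. No other condition is placed on the data. With $\sigma(t)=1/(1+e^{-t})$, the model is
\begin{equation}\label{e:model}
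\begin{split}
&f_w(x)=\frac a{\sqrt m}\sum_{j=1}^m\phi(w_j\cdot x),\qquad w_j\sim\mathcal N(0,I_d),\\
&p(y\mid x,w)=\sigma(yf_w(x)).
\end{split}
\end{equation}
Here $a\in(0,1]$ is the prior scale of the logits, and we write $\alpha=a/\sqrt m$. The activation $\phi$ is \emph{admissible} if it is odd and $C^2$, with $|\phi|,|\phi'|,|\phi''|\le2$. Since $\phi$ is odd, any fixed output weights $\pm\alpha$ give the same model.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that the following hold for all $n\ge2$, all $d$, all $a\in(0,1]$, all $\nu>1$ and all admissible $\phi$.
\begin{enumerate}
\item If $m\ge Cn\log^2n$, then one posterior sample is $(\nu,C\nu a^2)$-RDP.
\item If $m\ge16n^2$ and $\eta\le n^{-2}$, then every SGLD iterate is $(\nu,128\nu a^2)$-RDP.
\end{enumerate}
Conversely, every $C^2$-neighbourhood of $\tanh$ contains an increasing admissible $\phi$ for which the following hold, with $d=3$ and any fixed $a$, as $m\to\infty$.
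\begin{enumerate}\setcounter{enumi}{2}
\item If $m\le n/\log^Cn$, then one posterior sample reveals a label.
\item If $m\le n^2/\log^Cn$, then there is $T\le m^{3/2}$ such that, for any batch size and any $\eta\le n^{-C}$, the SGLD iterate $w^{\lceil T/\eta\rceil}$ reveals a label.
\end{enumerate}
\end{theorem}

Parts 1 and 4 give the separation of \cite{HF} for a neural classifier. Given $\epsilon,\delta>0$, choose $a$ so small that part 1 and Proposition~\ref{p:rdp} yield $(\epsilon,\delta)$-DP, and take, say, $m=\lceil n^{3/2}\rceil$. For any $\epsilon'$ and $\delta'<1$, and all large $n$, the posterior is then $(\epsilon,\delta)$-DP on the entire data domain, while SGLD is not $(\epsilon',\delta')$-DP.

The two thresholds come from two norms. Moving one neuron changes the vector of $n$ logits by $O(\sqrt{n/m})$ in $\ell_2$ and by $O(n/\sqrt m)$ in $\ell_1$. When the first quantity is small, the likelihood cannot resolve individual neurons, and the posterior of each logit is concentrated. When the second is large, the data can build deep wells for individual neurons. The rate at which these wells fill stores information that is lost at equilibrium.

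\subsection{Posterior Sampling Privacy}
Replacing a record multiplies the posterior density by a function of two logits. It therefore suffices to show that every logit is concentrated under every posterior. The posterior of the weights can have many modes, so we work with the logits directly. Under the prior, their vector is a sum of $m$ independent short vectors, and a Gaussian smoothing of such a sum is log-concave.

\begin{lemma}\label{l:smooth}
Let $X_1,\dots,X_m$ be independent random vectors with $|X_j|^2\le1/(32\log4m)$. Let $e$ be a unit vector and $v=\sum_j\|e\cdot X_j\|_\infty^2$. If $\xi$ is an independent standard Gaussian vector, then the density $p$ of $\sum_jX_j+\xi$ satisfies $-\nabla^2\log p\succeq ee^\top/(7+28v)$.
\end{lemma}

The model has no Gaussian noise on its logits. However, the logistic likelihood is very close to one that does.

\begin{lemma}\label{l:logistic}
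For an integer $K\ge1$, put $\tau=1/(6400K)$. There is a bounded log-concave function $q>0$ such that, for $\xi\sim\mathcal N(0,1)$ and all $t$,
\[
\bigl|\log\E q(t+\sqrt\tau\xi)-\log\sigma(t)\bigr|\le10^{-K}.
\]
\end{lemma}

Taking $K$ of order $\log n$ and integrating out the training logits gives part 1.

\begin{lemma}\label{l:post}
Let $m\ge Cn\log^2n$. For every dataset $D$ and input $x$ there is a number $\bar f$ such that $\pi_D(|f_w(x)-\bar f|\ge at)\le4e^{-t^2/238}$ for all $t\ge0$. Moreover, one posterior sample is $(\nu,C\nu a^2)$-RDP.
\end{lemma}

The proof uses only that the $m$ units are bounded and independent under the prior. It therefore also covers biases, trained output weights with bounded priors, and units that are themselves deep networks.

\subsection{Stochastic Gradient Langevin Dynamics Privacy}\label{s:sgld}
At quadratic width every $L_k$ is strongly convex, and a shifted coupling in the style of \cite{FMTT,AT} gives part 2.

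\begin{lemma}\label{l:wide}
If $m\ge16a^2n^2$ and $\eta\le n^{-2}$, then every iterate of (\ref{e:sgld}) is $(\nu,128\nu a^2)$-RDP.
\end{lemma}

We turn to part 4. The difficulty is that the initial loss is only $O(n)$, far less than the number of neurons, so the data can move only a small fraction of them. Also, the target record acts on each neuron with a force of only $O(m^{-1/2})$. We use other records to amplify this force by almost $\sqrt n$, and we apply it to the few neurons in the tail of the prior.

Let $\chi_0$ be the odd function that equals $(t-1)^3(2-t)^3$ on $[1,2]$ and vanishes on the rest of $[0,\infty)$. A rescaling, given in the appendix, lets us assume that
\begin{equation}\label{e:act}
\phi(t)=t+\chi(t),\qquad \chi=\kappa\chi_0\ \text{ on }[-4,4],
\end{equation}
for a fixed $\kappa>0$. Fix an integer $C_*$ so large that $\Psi(t)=\chi(t)+C_*\chi(t/1.4)$ has $\Psi'>0$ on $(1,2.1)$. Note that $\Psi'<0$ on $(2.1,2.8)$. Assume for now that $n\log^Cn\le m\le n^2/\log^Cn$, and put
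\begin{equation}\label{e:par}
\begin{gathered}
R=2\sqrt{\log m},\qquad s=\sqrt{n/m},\\
M=\min\{1/s,\ n/\sqrt m\},\qquad \zeta=M^{-1/4},\\
n_0=\lfloor n/6\rfloor,\quad n_1=\lceil R^6/(\kappa\alpha)\rceil,\quad n_2=C_*n_1,\\
\rho_1=R,\quad\rho_2=1.4R,\quad N=M^{3/4}/s^2 .
\end{gathered}
\end{equation}
Write $w_j=(z_j,u_j,v_j)$. The dataset $D_y$, $y=\pm1$, is given in Table~\ref{tab}. Its remaining records have input $0$.

\begin{table}[t]
\caption{The dataset $D_y$. The index $l$ takes the values $1$ and $2$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Group & Records & Input\\
\hline
pin & $n_0$ of each label & $x_P=(1/(4R),0,0)$\\
gate & $n_0$ of each label & $x_G=(1/R,1/\sqrt{n_0},0)$\\
offset & $n_0$, label $+1$ & $(0,0,1/\sqrt{n_0})$\\
trap $l$ & $n_l$, label $+1$ & $(1/\rho_l,0,-R^3/\sqrt{n_0})$\\
balance $l$ & $4n_l$, label $+1$ & $(-1/(4\rho_l),0,-R^3/\sqrt{n_0})$\\
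target & one, label $y$ & $x_*=(0,\zeta,0)$\\
\hline
\end{tabular}
\end{table}

The offset records make the network misclassify the trap and balance records, which then exert constant forces. These forces cancel on typical neurons. In the tail they create a barrier near $z=R$ and a deep well near $z=2.1R$. The pin and gate records act as a lever, through which the label $y$ changes the height of the barrier by about $s\zeta$. Neurons in the well do not push back on the lever, because $\chi(z/R)=0$ there. After $N$ attempts to cross the barrier, the label has changed the number of neurons in the well by about $Ns\zeta$. This is much more than the fluctuation $\sqrt N$.

\begin{lemma}\label{l:leak}
There are $T\le m^{3/2}$ and $N_*$, both independent of $y$, such that the diffusion (\ref{e:ld}) on $D_y$, started from the prior, satisfies the following at time $T$ with probability $1-o(1)$. At most one neuron has $R<z_j<2R$, and
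\[
y\,\bigl(N_*-\#\{j:z_j\ge2R\}\bigr)\ge2 .
\]
\end{lemma}

The next lemma transfers this to SGLD.

\begin{lemma}\label{l:disc}
Let $d=3$, $m\le n^2$, $T\le n^3$ and $\eta\le n^{-C}$. SGLD and the diffusion can be coupled so that $|w^{\lceil T/\eta\rceil}-w(T)|\le1$ with probability $1-o(1)$.
\end{lemma}

The attack is thus to count the neurons with $z_j>1.5R$ and compare the result with $N_*$.

\subsection{Narrow Networks}
When $m\ll n$, one neuron is enough to move the lever. The posterior can then be balanced between two modes, and one label selects between them. This gives part 3.

\begin{lemma}\label{l:narrow}
For the activation (\ref{e:act}) and $\log^Cn\le m\le n/\log^Cn$, one posterior sample reveals a label.
\end{lemma}

\section{Scope of the Results}
The thresholds are worst-case statements over datasets and admissible activations. The negative parts use a fixed, arbitrarily small perturbation of $\tanh$. They rule out any guarantee based only on bounds for $\phi$ and its first two derivatives, but we have not proved them for $\tanh$ itself. Part 4 uses a polynomially small step size. We have not optimized constants or logarithmic factors, and we do not treat fully connected networks with several hidden layers.

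\onecolumn
\appendices
\section{SGLD and Posterior Privacy}
Throughout, the loss is $-\log\sigma(yf)=\log(2\cosh(f/2))-yf/2$. Its derivative in $f$ is $(\tanh(f/2)-y)/2\in[-1,1]$, and its second derivative lies in $[0,1/4]$.

\subsection{Theorem \ref{t:main} Proof}
\begin{proof}
Parts 1 and 2 are Lemmas \ref{l:post} and \ref{l:wide}. For the converse, let $\omega$ be a smooth even function that equals $1$ on $[-4,4]$ and $0$ outside $[-5,5]$. Put
\[
\phi(t)=\tanh t+\omega(t/r)(t-\tanh t)+r^3\chi_0(t/r).
\]
Since $t-\tanh t$ vanishes to third order at $0$, we have $\|\phi-\tanh\|_{C^2}=O(r)$. For small $r$, $\phi$ is therefore admissible and increasing. Also, $\phi(rt)=r(t+r^2\chi_0(t))$ for $|t|\le4$. Multiplying all inputs by $r$ thus gives the model with scale $ar$ and an activation of the form (\ref{e:act}), with $\kappa=r^2$. This activation and its first two derivatives are bounded by constants.

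Records with input $0$ affect neither the posterior nor the diffusion, so any dataset can be padded with them. Part 3 is Lemma \ref{l:narrow}. If $m<\log^Cn$, we apply that lemma with $m^2$ records and pad.

For part 4 we use Lemma \ref{l:leak}. If $m<n\log^Cn$, we apply it with $\lfloor m^{2/3}\rfloor$ records and pad. By Lemma \ref{l:disc}, with probability $1-o(1)$, the number of neurons of the SGLD iterate with $z_j>1.5R$ is within $1$ of the count in Lemma \ref{l:leak}. Comparing this number with $N_*$ gives $y$.
\end{proof}

\subsection{Posterior Sampling Privacy}
\begin{proof}[Proof of Lemma \ref{l:smooth}]
Let $S=\sum_jX_j$. Differentiation gives $-\nabla^2\log p(t)=I-\mathrm{Cov}_t(S)$, where the covariance is taken after reweighting by $e^{-|S-t|^2/2}$. Take an independent copy $(X_j')$ with sum $S'$. Put $d_j=(X_j-X_j')/\sqrt2$ and $Q=\sum_jd_j$. The product of the two weights is $\omega e^{-|Q|^2/2}$, where $\omega=e^{-|S+S'-2t|^2/4}$. Hence
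\[
-\nabla^2\log p(t)=\frac{\E[\omega\,(I-QQ^\top)e^{-|Q|^2/2}]}{\E[\omega\,e^{-|Q|^2/2}]}.
\]
Exchanging $X_j$ and $X_j'$ preserves their joint law and $\omega$, and it changes the sign of $d_j$. So we may replace $Q$ by $\sum_j\varepsilon_jd_j$, with independent uniform signs $\varepsilon_j$. Now apply Claim \ref{c:signs} for fixed $(X_j,X_j')$. Its matrix $G$ satisfies $G^{-1}\succeq ee^\top/(e^\top Ge)\succeq ee^\top/(1+4v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:logistic}]
With $P=\sigma(t)$ we have $\sigma(t+z)/\sigma(t)=1/(1+(1-P)(e^{-z}-1))$. The right side is analytic and bounded by $2$ for complex $|P|\le2$ and $|z|\le1/8$. By Cauchy's estimate, $\sigma^{(k)}=\sigma\cdot G_k(\sigma)$, where $G_k$ is a polynomial with $|G_k|\le2\cdot8^kk!$ on $|P|\le2$. For $0\le r\le\tau$ define
\[
q_r=\sum_{k=0}^K\frac{(-r/2)^k}{k!}\,\sigma^{(2k)}=\sigma\cdot(1+Q_r(\sigma)),\qquad q=q_\tau .
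\]
Since $(2k)!/k!\le(2k)^k$, on $|P|\le2$ we have $|Q_r|\le\sum_{k=1}^K2(64rk)^k\le2/99$. Thus $h=\log(1+Q_\tau)$ is bounded by $0.03$ there, and $|h'|\le0.03$ and $|h''|\le0.06$ on $[0,1]$. So $q$ is positive and bounded, and
\[
(\log q)''=P(1-P)\bigl[-1+(1-2P)h'(P)+P(1-P)h''(P)\bigr]\le0 .
\]
Next, $\frac12q_r''+\partial_rq_r=\frac12(-r/2)^K\sigma^{(2K+2)}/K!$. In absolute value this is at most $64(2K+2)^2100^{-K}\sigma$. Also $\E\sigma(t+\sqrt r\xi)\le2\sigma(t)$, because $\log\sigma$ is $1$-Lipschitz. Integrating $\frac d{dr}\E q_r(t+\sqrt r\xi)$ over $[0,\tau]$ gives
\[
\left|\frac{\E q(t+\sqrt\tau\xi)}{\sigma(t)}-1\right|\le\frac{(2K+2)^2}{50K}\,100^{-K}\le\frac{10^{-K}}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:post}]
Take $K=\lceil\log_{10}4n\rceil$ in Lemma \ref{l:logistic}. Let $\hat\pi$ be the posterior obtained by replacing $\sigma(t)$ with $\E q(t+\sqrt\tau\xi)$. Then $\pi_D\le e^{1/2}\hat\pi\le2\hat\pi$. Under the prior, the vectors
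\[
X_j=m^{-1/2}\bigl(\phi(w_j\cdot x),\ a\tau^{-1/2}\phi(w_j\cdot x_1),\dots,a\tau^{-1/2}\phi(w_j\cdot x_n)\bigr)\in\R^{n+1}
\]
are independent. For large $C$ they satisfy $|X_j|^2\le4(1+n/\tau)/m\le1/(32\log4m)$. Apply Lemma \ref{l:smooth} with $e$ the first coordinate vector, so that $v\le4$. It shows that $p(t_0,\dots,t_n)e^{t_0^2/238}$ is log-concave.

Under $\hat\pi$, the variable $f_w(x)/a+\xi_0$, with $\xi_0$ an independent standard Gaussian, has density proportional to
\[
\int p(t_0,t_1,\dots,t_n)\prod_{i=1}^nq(y_i\sqrt\tau\,t_i)\,dt_1\cdots dt_n .
\]
By Proposition \ref{p:pl}, this variable is sub-Gaussian about its mean with variance proxy $119$. By Jensen's inequality, so is $f_w(x)/a$. The tail bound follows from $\pi_D\le2\hat\pi$.

If $D'$ is a neighbour of $D$, then $d\pi_{D'}/d\pi_D=e^V/\E e^V$, where $V$ is a difference of two losses and $\E$ refers to $\pi_D$. We may center $V$. Each loss is a $1$-Lipschitz function of one logit. So the tail bound gives $\E e^{\lambda V}\le e^{C'a^2\lambda^2}$ for all $\lambda$, with $C'$ absolute \cite[Sections 2.5--2.6]{Vershynin}. Since $\E e^V\ge1$, for $\nu\ge2$ we get
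\[
\mathrm D_\nu(\pi_{D'}\|\pi_D)\le C'a^2\nu^2/(\nu-1)\le2C'a^2\nu .
\]
The case $\nu<2$ follows because $\mathrm D_\nu$ is nondecreasing in $\nu$.
\end{proof}

\subsection{Stochastic Gradient Langevin Dynamics Privacy}
\begin{proof}[Proof of Lemma \ref{l:wide}]
R\'enyi bounds are preserved under mixtures, so we fix the batches. Put $p=n/b$ and $g=2a$. We have $|\nabla f|\le g$ and $\|\nabla^2f\|\le2\alpha\le1/(2n)$. Hence $\frac12I\preceq\nabla^2L_k\preceq(\frac32+n)I$, and $\Phi_k=\mathrm{id}-\frac\eta2\nabla L_k$ is $(1-\eta/4)$-Lipschitz. Let $\Phi_k'$ and $\bar w^k$ be the maps and iterates for a neighbouring dataset. Then $|\Phi_k-\Phi_k'|\le\Delta_k$, where $\Delta_k=\eta pg$ at one step of each epoch and $\Delta_k=0$ otherwise.

Fix the total number of steps. Let $\theta_k=6\eta g$ in the last $\lceil1/\eta\rceil$ steps, or in all steps if there are fewer. Let $\theta_k=0$ before that, and add $\eta pg$ to $\theta_k$ at the final step. Using the same noise as $\bar w$, define
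\[
\tilde w^0=w^0,\qquad\tilde w^{k+1}=\Phi_k(\tilde w^k)+c_k+\sqrt\eta\,\xi_k,
\]
where $c_k$ is the projection of $\Phi_k'(\bar w^k)-\Phi_k(\tilde w^k)$ onto the ball of radius $\theta_k$. The distance $d_k=|\tilde w^k-\bar w^k|$ satisfies $d_{k+1}\le((1-\eta/4)d_k+\Delta_k-\theta_k)_+$.

Before the shifts begin, $d_k\le\eta pg/(1-(1-\eta/4)^p)\le5g$. Over the last $l$ steps, for any $l\ge1$, the $\Delta_k$ sum to at most $\eta gl+\eta pg$. Unrolling the recursion shows that the final distance is $0$.

So the two outputs are the same function of $(w^0,(\sqrt\eta\xi_k)_k)$ and of $(w^0,(c_k+\sqrt\eta\xi_k)_k)$, respectively. Each $c_k$ is determined by $w^0$ and the earlier shifted noises. Adaptive composition of Gaussian mechanisms \cite{Mironov} bounds the divergence by
\[
\frac\nu{2\eta}\sum_k\theta_k^2\le\frac\nu2\bigl(6g\sqrt{1+\eta}+gp\sqrt\eta\bigr)^2\le32\nu g^2=128\nu a^2 .\qedhere
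\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:disc}]
Interpolate SGLD as $\bar w(t)=w^0+\int_0^tg_r\,dr+B_t$, where $g_r=-\frac12\nabla L_k(w^k)$ for $r\in[k\eta,(k+1)\eta)$. Each $\nabla L_k$ is $O(n)$-Lipschitz and differs from the identity by $O(n)$. So $\bar w(t)$ and $g_t$ have second moments $n^{O(1)}$, uniformly in $t$.

Let $h=\eta n/b$ be the length of an epoch. Define
\[
\hat g_t=\frac1h\int_{(t-h)_+}^tg_r\,dr,\qquad\hat w(t)=w^0+\int_0^t\hat g_r\,dr+B_t .
\]
Then $|\hat w(t)-\bar w(t)|\le\int_{(t-h)_+}^t|g_r|\,dr$. Hence $\E|\hat w(t)-\bar w(r)|^2\le n^{O(1)}\eta$ whenever $|t-r|\le2h$.

Put $e_t=\hat g_t+\frac12\nabla L(\hat w(t))$. A window of length $h$ gives equal time to every batch, and the average of the $L_k$ over an epoch is $L$. So $\E|e_t|^2\le n^{O(1)}\eta$ for $t\ge h$, and $\E\int_0^T|e_t|^2dt\le n^{O(1)}\eta$. The process $\hat w$ solves (\ref{e:ld}) driven by $B+\int e\,dt$. By Proposition \ref{p:gir}, for large $C$ the law of $\hat w(T)$ is within $o(1)$ in total variation of that of $w(T)$. Finally, $\E|\hat w(T)-w^{\lceil T/\eta\rceil}|^2=o(1)$.
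\end{proof}

\subsection{Stochastic Gradient Langevin Dynamics Detailed Analysis}
This subsection proves Lemma \ref{l:leak}. Claims \ref{c:signal}--\ref{c:count} study an idealized system whose neurons are independent given a common signal. Claim \ref{c:drift} shows that the true drift is close to the idealized one, and Proposition \ref{p:gir} then connects the two systems.

Constants may depend on $a$ and $\kappa$. The notation $\tO(\cdot)$ hides such a constant and an absolute power of $R$. A quantity is \emph{negligible} if it is smaller than every power of $1/m$. We take $C$ so large that $\tO(M^{-1/8})=o(1)$ in each of the finitely many estimates below. From (\ref{e:par}),
\begin{equation}\label{e:rel}
s\le1/M,\qquad n^{-1/2}\le s/M,\qquad N\le\sqrt m\,M^{-1/4},\qquad n_1,n_2=\tO(\sqrt m)=o(n).
\end{equation}
In particular, Table \ref{tab} lists fewer than $n$ records. Put
\[
A=\alpha n_1,\qquad\gamma=\alpha\sqrt{n_0}\asymp s,\qquad R_-=R-1/R,\qquad R_+=R+1,\qquad t_0=R^5 .
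\]

\emph{The potential.} For $|z|\le3R$ let $W(z)=z^2/2-A\Psi(z/R)$. Since $\kappa A=(1+o(1))R^6$, it has the following properties.
\begin{itemize}
\item[(W1)] $W(z)=z^2/2$ for $|z|\le R$. For $0\le x\le1$, $W(\pm(R+x))=(R+x)^2/2\mp(1+o(1))R^3x^3$.
\item[(W2)] $W$ decreases on $[-R_+,0]$. On $[0,R_+]$ it first increases and then decreases, because $W'$ is concave on $[R,R_+]$.
\item[(W3)] $W'\le-cR^3$ on $[R+\frac12,2.08R]$, because $\Psi'(t)\ge c(t-1)^2$ on $[1,2.08]$. Also $W'\ge cR^3$ on $[2.2R,2.7R]$.
\end{itemize}

\emph{The signal.} Regard $x_P,x_G,x_*$ as vectors in the $(z,u)$-plane. For a planar Brownian motion $B^\circ$, define
\begin{equation}\label{e:sig}
\begin{gathered}
H=I+\frac{a^2n_0}2\bigl(x_Px_P^\top+x_Gx_G^\top\bigr),\qquad
d\theta^\circ=-\frac12\Bigl(H\theta^\circ-\frac{ay}2x_*\Bigr)dt+dB^\circ,\\
\theta_0^\circ=\frac{ay}2H^{-1}x_*,\qquad Y_t=\frac{a\sqrt{n_0}}2\,\theta_t^\circ\cdot x_G .
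\end{gathered}
\end{equation}

\begin{claim}\label{c:signal}
We have $\E Y_t=y\bar Y$ with $\bar Y\asymp\zeta$, and $|\mathrm{Cov}(Y_t,Y_r)|\le e^{-|t-r|/2}$. Except with negligible probability, $|H^{1/2}\theta_t^\circ|<R^2$ for all $t\le m^2$. This bound implies $|Y_t|,|\theta_t^\circ|\le R^2$ and $|\theta_t^\circ\cdot x_P|,|\theta_t^\circ\cdot x_G|=\tO(n^{-1/2})$.
\end{claim}
\begin{proof}
The mean of $\theta^\circ_t$ is $\theta^\circ_0$. The Sherman--Morrison formula gives
\[
x_G^\top H^{-1}x_*=\frac\zeta{\sqrt{n_0}}\left(1+\frac{a^2}2+\frac{a^2n_0/(2R^2)}{1+a^2n_0/(32R^2)}\right)^{-1},
\]
and the expression in parentheses lies in $[1,18]$. For $r\le t$, we have $\mathrm{Cov}(\theta_t^\circ,\theta_r^\circ)=e^{-H(t-r)/2}H^{-1}(I-e^{-Hr})$. This matrix lies between $0$ and $e^{-(t-r)/2}H^{-1}$, and $\frac{a^2n_0}2x_G^\top H^{-1}x_G\le1$.

In an eigenbasis of $H$, the coordinates of $H^{1/2}(\theta^\circ-\theta_0^\circ)$ are Ornstein--Uhlenbeck processes with variance at most $1$ and rate $O(n)$. They exceed $R^2/2$ before time $m^2$ with probability $m^{O(1)}e^{-cR^4}$. Also $|H^{1/2}\theta_0^\circ|\le1$. The last assertion follows from the definition of $H$.
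\end{proof}

\emph{The idealized neurons.} Given $Y$, these are $m$ independent solutions of
\begin{equation}\label{e:ideal}
dz=-\frac12\Bigl(W'(z)+\frac\gamma RY_t\,\chi'(z/R)\Bigr)dt+dB,\qquad z(0)\sim\mathcal N(0,1),
\end{equation}
stopped when $|z|\ge R_+$. The \emph{attempt} of a neuron starts at the first time $\vartheta$ at which $|z|\ge R_-$. It ends at the next visit to $\{0,\pm R_+\}$, and it \emph{succeeds} if it ends at $R_+$. Until time $\vartheta$ the neuron follows a stationary Ornstein--Uhlenbeck process, so $(\vartheta,z(\vartheta))$ is independent of $Y$.

\begin{claim}\label{c:attempt}
There are $q_0$ and $\lambda\in L^2[0,t_0]$, with $\|\lambda\|_2=O(1)$ and $\int\lambda\le-cR^{-10}$, such that the following holds for every continuous path $Y$ with $|Y|\le R^2$ on $[t,t+t_0]$. An attempt that starts from $R_-$ at time $t$ succeeds with probability
\[
q_0+\gamma\int_0^{t_0}\lambda(r)Y_{t+r}\,dr+\tO(s^2).
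\]
An attempt that starts from $\pm R_-$ lasts for time $t_0$ or more, or ends at $-R_+$, with negligible probability.
\end{claim}
\begin{proof}
First let $Y=0$. The attempt takes place in $[0,R_+]$ or in $[-R_+,0]$. Let $z^*$ maximize $W$ on that interval. By (W2), $(z-z^*)^2$ has drift $1-W'(z)(z-z^*)\ge1$. So the expected exit time is at most $R_+^2$ from every starting point. By the Markov property, the attempt lasts for time $t_0$ with probability at most $e^{-cR^3}$. The scale density is $e^W$. Hence the probability of ending at $-R_+$ is at most $\int_{-R_-}^0e^W/\int_{-R_+}^0e^W$, which is negligible by (W1).

For general $Y$, stop the attempt after time $t_0$. Its law has density $\exp(\gamma I-\gamma^2\langle I\rangle/2)$ relative to the case $Y=0$, where
\[
I=-\frac1{2R}\int Y_{t+r}\,\chi'(z_r/R)\,dB_r,\qquad\langle I\rangle=\tO(1).
\]
This density equals $1+\gamma I$ up to an error of $L^2$ norm $\tO(s^2)$. By the Cauchy--Schwarz inequality, negligible events remain negligible. The map $Y\mapsto\E[I\mathbf 1_{\rm success}]$ is linear and has norm $O(1)$ on $L^2[0,t_0]$. This defines $\lambda$ and proves the expansion.

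To estimate $\int\lambda$, take $Y\equiv1$. The success probability is then
\[
q(\gamma)=\int_0^{R_-}e^{W(z)}dz\Big/\int_0^{R_+}e^{W(z)+\gamma\chi(z/R)}dz
=q(0)\Bigl(1-\gamma\,\frac{\int_0^{R_+}\chi(z/R)e^W}{\int_0^{R_+}e^W}+O(\gamma^2)\Bigr),
\]
and we set $q_0=q(0)$. By (W1), $W\le R^2/2+1$ on $[0,R_+]$, and $W\ge R^2/2-O(1)$ on $[R-2/R,R+2/R]$. Moreover, $\chi(z/R)$ is nonnegative on $[0,R_+]$ and at least $cR^{-6}$ on $[R+1/R,R+2/R]$. So $q_0\ge cR^{-2}$, and the fraction is at least $cR^{-8}$. Comparing the two expansions gives $\int\lambda\le-cR^{-10}+\tO(s)$.
\end{proof}

Let $\mu(dt)=m\,P(\vartheta\in dt,\ z(\vartheta)=R_-)$, and define $T$ by $\mu((0,T])=N$. Neither depends on $y$.

\begin{claim}\label{c:count}
We have $T\le m^{3/2}$. With probability $1-o(1)$, the attempts that start by time $T$ satisfy the following.
\begin{itemize}
\item[(a)] There are fewer than $4N$ of them, none starts by time $t_0$, and any two start more than $2t_0$ apart.
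\item[(b)] Each lasts less than $t_0$, and none ends at $-R_+$.
\item[(c)] No neuron whose attempt ends at $0$ returns to $\pm R_-$ by time $T$.
\item[(d)] The number $K$ of successes satisfies $y(Nq_0-K)\ge3$.
\end{itemize}
\end{claim}
\begin{proof}
From any starting point, the Ornstein--Uhlenbeck process is outside $(-R,R)$ after time $R$ with probability at least $P(|\mathcal N(0,1-e^{-R})|\ge R)\ge c/(Rm^2)$. So $T=O(R^2Nm)\le m^{3/2}$.

Next, write the stationary process as $e^{-t/2}B(e^t)$ and apply the reflection principle on intervals of length $R^{-2}$. This gives
\begin{equation}\label{e:rate}
P(\vartheta\in[t,t+1])=\tO(m^{-2})\quad\text{for all }t\ge0.
\end{equation}
The number of attempts is binomial with mean $2N+o(1)$, and $N\to\infty$. By (\ref{e:rate}), the expected number of early attempts is $\tO(1/m)$, and the expected number of close pairs is $\tO(N/m)$. This proves (a). Claims \ref{c:signal} and \ref{c:attempt} prove (b).

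A neuron started at $0$ reaches $\pm R_-$ within time $T$ with probability at most $P(\vartheta\le T)=O(N/m)$, by monotonicity in the initial value of $|z|$. The expected number of returns is therefore $O(N^2/m)=o(1)$. This proves (c).

For (d), put $G_t=\int_0^{t_0}\lambda(r)Y_{t+r}\,dr$. On the event of Claim \ref{c:signal}, Claim \ref{c:attempt} gives
\[
\E[K\mid Y]=Nq_0+\gamma\int_0^TG_t\,\mu(dt)+\tO(Ns^2),\qquad\mathrm{Var}(K\mid Y)=O(N).
\]
The integral has mean $yN\bar Y\int\lambda$. By Claim \ref{c:signal} and (\ref{e:rate}), its variance is $\tO(N)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
y(Nq_0-K)\ge cR^{-10}Ns\zeta-\tO(Ns^2+\sqrt N).
\]
Since $Ns\zeta=M^{1/8}\sqrt N$ and $\zeta/s\ge M^{3/4}$, the right side tends to infinity.
\end{proof}

\emph{The true system.} Let $r_i$ be the derivative of the loss of record $i$ with respect to its logit. Put
\[
\beta=(Z,U,V)=m^{-1/2}\sum_jw_j,\qquad F_j=\alpha\sum_ir_i\,\chi'(w_j\cdot x_i)\,x_i,\qquad\bar F=m^{-1/2}\sum_jF_j .
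\]
Then $f_w(x)=a\beta\cdot x+\alpha\sum_j\chi(w_j\cdot x)$. With $B^\beta=m^{-1/2}\sum_jB_j$, equation (\ref{e:ld}) gives
\begin{equation}\label{e:true}
dw_j=-\tfrac12\Bigl(w_j+\alpha\sum_ir_ix_i+F_j\Bigr)dt+dB_j,\qquad
d\beta=-\tfrac12\Bigl(\beta+a\sum_ir_ix_i+\bar F\Bigr)dt+dB^\beta .
\end{equation}

We separate the common motion of the neurons as follows. Start from independent Brownian motions $B^\beta,\tilde B_1,\dots,\tilde B_m$. Put $\tilde B^\beta=m^{-1/2}\sum_j\tilde B_j$ and $B_j=\tilde B_j+(B^\beta-\tilde B^\beta)/\sqrt m$. The $B_j$ are again independent Brownian motions, with normalized sum $B^\beta$. Construct the initial weights in the same way from independent standard Gaussian vectors $\beta(0),\tilde w_1(0),\dots,\tilde w_m(0)$. Define $\tilde w_j=(\tilde z_j,\tilde u_j,\tilde v_j)$ by
\[
d\tilde w_j=-\tfrac12(\tilde w_j+F_j)\,dt+d\tilde B_j,\qquad\tilde\beta=m^{-1/2}\sum_j\tilde w_j,
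\]
with $F_j$ evaluated along the true solution. The difference $w_j-\tilde w_j$ solves the same linear equation, with the same initial value, for every $j$. Hence
\begin{equation}\label{e:shift}
w_j-\tilde w_j=(\beta-\tilde\beta)/\sqrt m .
\end{equation}
In (\ref{e:sig}), take $B^\circ$ to be the first two coordinates of $B^\beta$.

Let $\Theta$ be the first time at which one of the following conditions fails, or $T$ if none fails earlier.
\begin{itemize}
\item[(S1)] The vectors $\beta(0),\tilde\beta(0),\tilde w_j(0)$ and $H^{1/2}\theta_t^\circ$ have norm less than $R^2$. Every coordinate $B$ of $B^\beta,\tilde B^\beta,\tilde B_j$ satisfies $|B_t-B_r|<\frac14+R^{5/2}(t-r)$ for all $r\le t$.
\item[(S2)] $|Z|<2R^2$, and $|w_j-\tilde w_j|<R^{-2}$ and $|\tilde u_j|,|\tilde v_j|<R^3$ for all $j$.
\item[(S3)] The paths $\tilde z_j$, stopped at $\pm R_+$, have not violated (a)--(c) of Claim \ref{c:count}.
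\item[(S4)] Once $\tilde z_j$ has reached $R_+$, it stays in $(R,3R)$. From one time unit later, it stays in $(2.05R,2.3R)$.
\end{itemize}
Condition (S1) holds on $[0,T]$ except with negligible probability. For its last part, cut time into intervals of length $R^{-5/2}$. The oscillation of $B$ on one interval exceeds $1/16$ with probability $O(e^{-cR^{5/2}})$, and a union bound applies.

\begin{claim}\label{c:drift}
Before time $\Theta$, the drift of $\tilde z_j$ equals the drift in (\ref{e:ideal}) plus an error $e_j=\tO(sM^{-1/2})$. This error vanishes when $|\tilde z_j|<R_-$. Moreover, $|Z|\le R^2+1$, $|w_j-\tilde w_j|=\tO(s)$ and $|\tilde u_j|,|\tilde v_j|=O(R^{5/2})$.
\end{claim}
\begin{proof}
\emph{Step 1: the nonlinear terms.} By (S2)--(S4), we have $|w_j\cdot x_i|\le4$ for all $i,j$. We have $|w_j\cdot x_i|<1$ unless $i$ is a gate or trap record and $|\tilde z_j|\ge R_-$. So $F_j=0$ and $e_j=0$ when $|\tilde z_j|<R_-$. This covers all neurons up to time $t_0$, and all but $4N$ of them afterwards. All but at most one of the others lie in $(2.05R,2.3R)$, where $\chi(w_j\cdot x_G)=\chi'(w_j\cdot x_G)=0$. Therefore
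\[
f_w(x_G)=a\beta\cdot x_G+\iota,\qquad|\iota|=O(m^{-1/2}).
\]
The trap records contribute $\tO(1)$ to $F_j$. The gate records contribute $O(n/\sqrt m)$, for at most one $j$. So $|\bar F|=\tO(N/\sqrt m+n/m)=o(1)$. The $u$-component of $\bar F$ is $O(\sqrt n/m)$, and the $u$- and $v$-components of each $F_j$ are $o(1)$.

By (S1) and integration by parts, $\int_0^te^{-(t-r)/2}dB_r=O(R^{5/2})$ for each coordinate $B$ listed there. Variation of constants now gives $|\tilde\beta|,|\tilde u_j|,|\tilde v_j|=O(R^{5/2})$.

\emph{Step 2: the offset.} The trap and balance records contribute $\tO(\sqrt{m/n})=o(\sqrt n)$ to the drift of $V$. So $X=V/\sqrt{n_0}$ satisfies
\[
X_t=\frac a2\int_0^te^{-(t-r)/2}\sigma(-aX_r)\,dr+o(1).
\]
It follows that $|X_t|\le2$ at all times, and then that $X_t\ge c$ for $t\ge1$. For $t\ge1$, every trap and balance record thus has logit at most $-cR^3+O(R)+O(\alpha N)$. For these records $r_i=-1$ up to a negligible error. Their contributions to the $z$-component of $\sum_ir_ix_i$ then cancel up to a negligible error.

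\emph{Step 3: the lever.} By (\ref{e:true}), the vector $\theta=(Z,U)$ has drift $-\frac12$ times
\[
\theta+an_0\tanh\Bigl(\frac{a\theta\cdot x_P}2\Bigr)x_P+an_0\tanh\Bigl(\frac{a\theta\cdot x_G+\iota}2\Bigr)x_G+\frac a2\Bigl(\tanh\Bigl(\frac{a\theta\cdot x_*}2\Bigr)-y\Bigr)x_*,
\]
apart from the contributions of $\bar F$ and of the trap and balance records. Evaluate this expression at $\theta=\theta^\circ$ and $\iota=0$. By Claim \ref{c:signal}, it differs from $H\theta^\circ-\frac{ay}2x_*$ by $\tO(n^{-1/2})$ in the first coordinate and by $\tO(1/n+\zeta^2)$ in the second. The noises cancel in $\Delta=\theta-\theta^\circ$, so
\begin{equation}\label{e:delta}
-2\dot\Delta=\Delta+k_P(\Delta\cdot x_P)x_P+k_G(\Delta\cdot x_G+\iota/a)x_G+k_*(\Delta\cdot x_*)x_*+(E_Z,E_U).
\end{equation}
Here $k_P,k_G,k_*\ge0$ are multiples of difference quotients of $\tanh$, and $k_G=O(n)$. Also $k_P\ge cn/R$, because $|Z|<2R^2$ and $\theta^\circ\cdot x_P=o(1)$. By Steps 1 and 2, $E_U=\tO(M^{-1/2})$ and $E_Z=\tO(\sqrt m)$ at all times, and $E_Z=O(1)$ for $t\ge1$.

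Take the inner product of (\ref{e:delta}) with $\Delta$ and complete squares, using the $k_P$ term to absorb $E_Z$. This gives
\begin{equation}\label{e:en}
\frac d{dt}|\Delta|^2\le-\frac12|\Delta|^2+\tO\bigl(n\iota^2+E_Z^2/n+E_U^2\bigr).
\end{equation}
The first coordinate of (\ref{e:delta}) is a scalar equation with damping at least $cn/R^3$. So for $r\le t$,
\begin{equation}\label{e:fast}
|\Delta_Z(t)|\le e^{-cn(t-r)/R^3}|\Delta_Z(r)|+\tO\Bigl(\sup_{[r,t]}\bigl(|\Delta|/\sqrt n+|\iota|+|E_Z|/n\bigr)\Bigr).
\end{equation}
Starting from time $0$, (\ref{e:en}) gives $|\Delta|=\tO(1/s)$. Then (\ref{e:fast}) gives $|Z|\le R^2+\tO(1/M)$. Together with (\ref{e:shift}) and Steps 1 and 2, this proves the last sentence of the claim. It also gives $z_j-\tilde z_j=\tO(m^{-1/2})$.

Starting from time $1$, (\ref{e:en}) gives $|\Delta|=\tO(M^{-1/2})$ for $t\ge t_0-1$. Then (\ref{e:fast}) gives $|\Delta_Z|=\tO((Mn)^{-1/2})$ for $t\ge t_0$. Consequently,
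\[
\alpha n_0\tanh(f_w(x_G)/2)=\gamma Y_t+\tO(sM^{-1/2})\qquad(t\ge t_0).
\]

\emph{Step 4: the force on a neuron.} For gate and trap inputs, $w_j\cdot x_i$ differs by $\tO(n^{-1/2})$ from $\tilde z_j/R$ and $\tilde z_j/\rho_l$, respectively. The function $\chi'$ is Lipschitz. So for $t\ge t_0$, the $z$-component of $F_j$ is
\[
\frac\gamma RY_t\,\chi'(\tilde z_j/R)-\frac AR\Psi'(\tilde z_j/R)+\tO(sM^{-1/2}+n^{-1/2}).
\]
By (\ref{e:rel}), this is the required bound on $e_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:leak}]
Let $\tau_j$ be the first time at which $|\tilde z_j|\ge R_+$. Let $\hat B_j$ be the first coordinate of $\tilde B_j$ plus $\int_0^{t\wedge\tau_j\wedge\Theta}e_j\,dr$. By (S3), these integrands are nonzero for a total time of at most $4Nt_0$. By Claim \ref{c:drift},
\[
\sum_j\int_0^{\tau_j\wedge\Theta}e_j^2\,dt=\tO(Ns^2/M)=\tO(M^{-1/4})=o(1).
\]
Solve (\ref{e:ideal}) with initial values $\tilde z_j(0)$ and driving paths $\hat B_j$. Apply Proposition \ref{p:gir} jointly to all the Brownian motions, including $B^\beta$. It shows that these solutions satisfy Claim \ref{c:count} with probability $1-o(1)$. By pathwise uniqueness, they agree with $\tilde z_j$ up to time $\tau_j\wedge\Theta$.

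Work on this event, intersected with the event that (S1) holds on $[0,T]$. We check that no condition fails at time $\Theta$. Condition (S3) holds because of the agreement just noted. Condition (S2) holds at time $0$ by (S1), and up to $\Theta$ by Claim \ref{c:drift} and continuity.

For (S4), Claim \ref{c:drift} and (W3) show that the drift of $\tilde z_j$ is at least $2R^{5/2}$ on $[R+\frac12,2.08R]$. While the neuron is in this interval, (S1) gives
\[
\tilde z_j(t)-\tilde z_j(r)\ge-\tfrac14+R^{5/2}(t-r).
\]
So after reaching $R_+$ it stays above $R+\frac12$ and reaches $2.08R$ within one time unit. It never falls below $2.08R-\frac14$ afterwards. In the same way, it never exceeds $2.2R+\frac14$.

All four conditions therefore hold on $[0,T]$. At time $T$, consider any neuron other than the one that made the last attempt. If it has made a successful attempt, then $z_j\ge2R$. Otherwise $|z_j|\le R$. Hence $\#\{j:z_j\ge2R\}$ is within $1$ of $K$, and Claim \ref{c:count}(d) proves the lemma with $N_*=Nq_0$.
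\end{proof}

\section{Narrow Networks Privacy}
\begin{proof}[Proof of Lemma \ref{l:narrow}]
We use only the coordinates $(z,u)$, with normalized sums $Z$ and $U$ as above. In this proof,
\[
R=\log n,\qquad n_0=\lfloor n/6\rfloor,\qquad\varrho=1/(1+a^2/2),\qquad\lambda=(1-\varrho)/2<1/2 .
\]
Factors polynomial in $n$ are thus $e^{O(R)}$. For a parameter $t\in[R,R/\sqrt\lambda]$, take the following records:
\begin{itemize}
\item $n_0$ of each label at $x_P=(R^{-2},0)$;
\item $n_0$ of each label at $x_G=(1/R,R/\sqrt{n_0})$;
\item $n_0$ with label $+1$ at $x_t=(0,2t/(an_0))$.
\end{itemize}
The target input is $x_*=(0,R^{-3/4})$, and all other inputs are $0$. Let $\pi_t$ be the posterior without the target, and let $f_P,f_G,f_t$ be the three logits. The density of $\pi_t$ relative to the prior is proportional to
\[
e^{n_0f_t/2}\,\omega\le2^{n_0},\qquad\omega=\cosh(f_P/2)^{-2n_0}\cosh(f_G/2)^{-2n_0}\cosh(f_t/2)^{-n_0}\le1 .
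\]
We have $n_0f_t/2=tU$ unless some $|w_j\cdot x_t|$ exceeds $1$. That event has prior probability at most $e^{-cn^2/R^2}$, so it affects none of the estimates below. Outside it, $\pi_t\propto\omega P_t$, where $P_t$ is the prior with each $u_j$ shifted by $t/\sqrt m$. We will use the identity
\begin{equation}\label{e:sq}
(U-t)^2/2+a^2U^2/4=\lambda t^2+(U-\varrho t)^2/(2\varrho).
\end{equation}

\emph{The normalizing constant.} We claim that
\begin{equation}\label{e:norm}
\E_{P_t}\omega\ge\exp\bigl(-\min\{\lambda t^2,R^2/2\}-O(R)\bigr).
\end{equation}
For the first bound, require $U$ and $Z$ to be within $1/n$ of $\varrho t$ and $-R^2\varrho t/\sqrt{n_0}$, respectively. This has probability $e^{-(1-\varrho)^2t^2/2-O(R)}$. Given these values, all $|w_j|$ are at most $R/2$ with probability $1-o(1)$. Then $f_G=O(1/n)$ and $f_P=-a\varrho t/\sqrt{n_0}+O(1/n)$, so $\omega\ge e^{-a^2\varrho^2t^2/4-O(1)}$. Now use (\ref{e:sq}).

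For the second bound, choose $t_*\in[1,1+1/R]$ with $\alpha\chi(t_*)=aRt/\sqrt{n_0}$. This is possible because $n/m\gg R^{10}$. Require $U$, $Z$ and $w_1\cdot x_G$ to be within $1/n$ of $t$, $0$ and $-t_*$, respectively. Since $m\ge R$, this Gaussian event has probability $e^{-R^2/2-O(R)}$. Given these values, $|u_1|$ and all $|w_j|$ with $j\ge2$ are at most $R/2$ with probability $1-o(1)$. Then $f_P,f_G=O(1/n)$ and $\omega\ge c$. This proves (\ref{e:norm}).

\emph{The two modes.} By (\ref{e:norm}), we may discard the event that $|U|>R^{3/2}$ or $\max_j|u_j|>R^2$, whose $P_t$-probability is at most $e^{-cR^3}$. Let $\mathcal M=\{\max_j|z_j|\ge R-1\}$. Under $P_t$, this event is independent of the $u_j$ and has probability at most $e^{-R^2/2+O(R)}$.

Outside $\mathcal M$, the activation is linear on $x_P$ and $x_G$, so $f_G-Rf_P=aRU/\sqrt{n_0}$. The Cauchy--Schwarz inequality gives $n_0(f_P^2+f_G^2)\ge a^2U^2-O(R)$. If $n_0\max\{f_P^2,f_G^2\}\ge R^4$, then $\omega\le e^{-R^4/5}$. Otherwise, $2n_0\log\cosh(f/2)=n_0f^2/4-o(1)$ for both logits. In either case,
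\[
\omega\le e^{-a^2U^2/4+O(R)}\quad\text{outside }\mathcal M .
\]
Under $P_t$, the variables $u_j-U/\sqrt m$ are independent of $U$ and of the $z_j$. Combine these facts with (\ref{e:sq}) and (\ref{e:norm}). Outside an event of $\pi_t$-probability at most $e^{-cR^{1.4}}$, we obtain
\[
\max_j|u_j|\le2R^{0.7},\qquad|U-t|\le R^{0.7}\ \text{ on }\mathcal M,\qquad|U-\varrho t|\le R^{0.7}\ \text{ outside }\mathcal M .
\]
With $h=atR^{-3/4}\asymp R^{1/4}$, the target logit is then $h+o(1)$ on $\mathcal M$ and $\varrho h+o(1)$ outside $\mathcal M$.

The same estimates give $\pi_t(\mathcal M)\to0$ at $t=R$, and $\pi_t(\mathcal M^c)\le e^{-R^2/2+O(R)}$ at $t=R/\sqrt\lambda$. By continuity, we can choose $t$ with $\pi_t(\mathcal M^c)=1/R$.

Now add the target. Label $+1$ multiplies both modes by $1-o(1)$, so $\mathcal M$ has posterior probability $1-o(1)$. Label $-1$ multiplies $\mathcal M$ by $e^{-h+o(1)}$ and its complement by $e^{-\varrho h+o(1)}$. Since $e^{(1-\varrho)h}\gg R$, the event $\mathcal M$ then has posterior probability $o(1)$. The exceptional event matters in neither case, because the likelihood is at most $1$ and $e^{-cR^{1.4}}\ll e^{-h}/R$.
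\end{proof}

\section{Auxiliary Claim}
\begin{claim}\label{c:signs}
Let $d_1,\dots,d_m$ be vectors with $|d_j|^2\le1/(16\log4m)$. Put $G=I+2\sum_jd_jd_j^\top$ and $Q=\sum_j\varepsilon_jd_j$, with independent uniform signs. Then
\[
\E\bigl[(I-QQ^\top)e^{-|Q|^2/2}\bigr]\succeq\tfrac17\,G^{-1}\,\E e^{-|Q|^2/2}.
\]
\end{claim}
\begin{proof}
Fix a unit vector $u$. Writing the Gaussian as a Fourier integral gives
\begin{equation}\label{e:four}
\frac{\E[(1-(u\cdot Q)^2)e^{-|Q|^2/2}]}{\E e^{-|Q|^2/2}}
=\frac{\int(u\cdot g)^2e^{-|g|^2/2}\prod_j\cos(d_j\cdot g)\,dg}{\int e^{-|g|^2/2}\prod_j\cos(d_j\cdot g)\,dg},
\end{equation}
and both denominators are positive. Let $\psi(g)=e^{-|g|^2/2}\prod_j|\cos(d_j\cdot g)|$. For $k\in\mathbb Z^m$, define the cell
\[
C_k=\{g:|d_j\cdot g-\pi k_j|<\pi/2\text{ for all }j\}.
\]
The cosines are positive on $C_0$. We show that this cell dominates both integrals.

\emph{The central cell.} Put $I_0=\int_{C_0}\psi$ and $p_0=\psi\mathbf 1_{C_0}/I_0$. The density $p_0$ is even, and it is $e^{-|g|^2/2}$ times a log-concave function. By Proposition \ref{p:pl}, $\E_{p_0}(u\cdot g)^2\le1$. For the same reason, the set $\mathcal G=\{\max_j|d_j\cdot g|\le\pi/4\}$ has probability at least $1-2m(4m)^{-\pi^2/2}\ge0.997$.

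Let $h^\top Gh=1/2$, so that $|d_j\cdot h|\le1/2$. For $g\in\mathcal G$, both points $g\pm h$ lie in $C_0$, and
\[
\frac{p_0(g+h)p_0(g-h)}{p_0(g)^2}=e^{-|h|^2}\prod_j\Bigl(1-\frac{\sin^2(d_j\cdot h)}{\cos^2(d_j\cdot g)}\Bigr)\ge1-h^\top Gh=\frac12 .
\]
Hence $\int\sqrt{p_0(g+h)p_0(g-h)}\,dg\ge0.7$. Integrate the inequality $2|u\cdot h|\le|u\cdot(g+h)|+|u\cdot(g-h)|$ against this square root and apply Cauchy--Schwarz. This gives $\E_{p_0}(u\cdot g)^2\ge0.49(u\cdot h)^2$. Optimizing over $h$,
\begin{equation}\label{e:central}
\int_{C_0}(u\cdot g)^2\psi\ge0.245\,(u^\top G^{-1}u)\,I_0 .
\end{equation}

\emph{One outer cell.} Let $g\in C_k$ and $g'\in C_{-k}$. Then $g_+=(g+g')/2\in C_0$ and $g_-=(g-g')/2\in C_k$. For $|x|,|y|<\pi/2$ we have $\cos x\cos y\le\cos^2\frac{x+y}2\cos^2\frac{x-y}2$. Therefore $\sqrt{\psi(g)\psi(g')}\le\psi(g_+)\psi(g_-)$. Also,
\[
\sqrt{(1+(u\cdot g)^2)(1+(u\cdot g')^2)}\le(1+(u\cdot g_+)^2)(1+|g_-|^2).
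\]
Use Proposition \ref{p:pl}, the symmetry between $C_k$ and $C_{-k}$, and the bound $(1+t)e^{-t/4}\le2$. We obtain
\begin{equation}\label{e:outer}
\int_{C_k}(1+(u\cdot g)^2)\psi\le4I_0\sup_{g\in C_k}e^{-|g|^2/4}\prod_j|\cos(d_j\cdot g)| .
\end{equation}

\emph{The sum over outer cells.} Choose any point $g_k$ in each nonempty cell. Let $\Gamma=\mathcal N(0,2I)$ and $\mathcal K=\{\max_j|d_j\cdot g|\le1/2\}$. A union bound gives $\Gamma(\mathcal K)\ge1/2$. Since $\mathcal K$ is symmetric, $\Gamma(g_k+\mathcal K)\ge e^{-|g_k|^2/4}/2$. Thus
\[
\sum_{k\ne0}e^{-|g_k|^2/4}\prod_j|\cos(d_j\cdot g_k)|\le2\int\sum_{k\ne0}\mathbf 1\{g\in g_k+\mathcal K\}\prod_j|\cos(d_j\cdot g_k)|\,\Gamma(dg).
\]
For fixed $g$, the inner sum is at most $\prod_j\sum_{l\in\mathbb Z}c_j(l)$. Here $c_j(l)$ is the supremum of $|\cos t|$ over $|t-d_j\cdot g|\le1/2$ and $|t-\pi l|<\pi/2$, or $0$ if there is no such $t$. An interval of length $1$ meets at most two of the intervals $|t-\pi l|<\pi/2$. If it meets two, it contains a zero of the cosine, and the two suprema are at most the lengths of its two parts. So $\sum_lc_j(l)\le1$, and the inner sum is at most $1$.

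The inner sum also vanishes unless $|d_j\cdot g|>1$ for some $j$. This event has $\Gamma$-probability at most $2m(4m)^{-4}$. With (\ref{e:outer}),
\[
\sum_{k\ne0}\int_{C_k}(1+(u\cdot g)^2)\psi\le\frac{I_0}{16m^3}.
\]
Since $\|G\|\le1.1m$, the right side is at most $0.07(u^\top G^{-1}u)I_0$. By (\ref{e:central}), the ratio (\ref{e:four}) is at least $0.175\cdot\frac{16}{17}\,u^\top G^{-1}u\ge\frac17u^\top G^{-1}u$.
\end{proof}

\end{document}
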